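\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\tr}{{\rm Tr}}
\newcommand{\F}{{\rm GF}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ff}{{\bf f}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\pf}{\noindent {\bf Proof.} }

\begin{document}

\title{All limiting spectra of random matrices from linear codes of dual distance at least 3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random matrix whose rows are drawn independently from a linear code follows the Marchenko-Pastur law if the dual distance is at least 5. We determine all limiting spectral distributions when the dual distance is only assumed to be at least 3, the field being fixed and the number of rows proportional to the length $n$. The limits are described by sequences of functions on a field of Laurent series. We find their moments and a variational formula for their Shannon transforms. The Marchenko-Pastur law fails exactly when, along a subsequence, the rows take only $O(n)$ values on a positive proportion of the coordinates, and every other limit has a Poisson-type tail whose rate we compute. The product of two independent such matrices follows the law found by Babadi and Tarokh if and only if both factors follow the Marchenko-Pastur law.
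\end{abstract}

\section{Introduction}

Linear codes supply large matrices at the cost of very few random bits, and it is natural to compare their spectra with those of matrices with i.i.d. entries. Babadi and Tarokh showed that the spectra agree in the limit when the dual distance is large, first for one matrix \cite{ba1} and then for a product of two \cite{ba2}. Xia and Xiong \cite{xx} and Xia, Wang and Xiong \cite{xwx} showed that dual distance 5 is enough, which accounts for Gold sequences. Later work obtained faster rates of convergence \cite{ctx} and treated related models \cite{ckx,chan}.

These results give sufficient conditions for a code to imitate i.i.d. entries. Some condition is needed: simplex codes, of dual distance 3, do not follow the Marchenko-Pastur law \cite{ba0}, and for this reason the product theorem was expected in \cite{xwx} to fail at dual distance 3. One is left with two questions. Exactly which codes fail, and what are their spectra? In this paper we answer both for one matrix, and the first for a product of two.

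We begin with some notation. Fix a power $q$ of a prime $r$, and let $\psi$ be the standard additive character of $\F(q)$. Let $\C$ be a linear code of length $n$ over $\F(q)$, and put $\epsilon(c)=(\psi(c_1),\ldots,\psi(c_n))$. Let $\Phi$ be the $p \times n$ matrix whose rows are the vectors $\epsilon(c)$ for $p$ independent uniform codewords $c$. We study the spectral measure $\mu_T$ of
\[T=\frac{1}{n}\Phi^*\Phi,\]
which has the same nonzero eigenvalues as the Gram matrix $\frac1n\Phi\Phi^*$. \emph{Throughout, all codes have dual distance at least $3$, a sequence of codes has strictly increasing lengths, and $p/n \to y \in (0,\infty)$.} Convergence of spectral measures means almost sure weak convergence. We write $\Poi(y)$ for the Poisson law and $\MP_y$ for the Marchenko-Pastur law of mean $y$. The $l$-th moment of each is $\sum_\pi y^{|\pi|}$, where $\pi$ runs over all partitions of $\{1,\ldots,l\}$ in the first case and over the noncrossing ones in the second.

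The limits will be described in terms of the additive group $K=\F(r)((\tau))$ of Laurent series, with its compact open subgroups $O_m=\tau^m\F(r)[[\tau]]$. A \emph{profile} $\ff$ consists of a Haar measure on $K$ and measurable functions
\[f_1,f_2,\ldots:K \to [0,1], \qquad \theta_j:=\int_K f_j, \qquad \theta_0:=1-\sum_{j \ge 1}\theta_j \ge 0.\]

For a partition $\pi$ of $\{1,\ldots,l\}$, let $\Gamma_\pi$ be the directed multigraph on the blocks of $\pi$ which has, for each $i$ modulo $l$, an edge from the block of $i$ to the block of $i+1$. As long as there is an edge cut of size two, contract the first edge lying in such a cut. Then delete the loops and split the graph at its cut vertices. The resulting 2-connected graphs, if any, are the \emph{cores} of $\pi$.

A \emph{flow} assigns group elements to the edges so that inflow equals outflow at each vertex. On a connected graph $\Gamma$ with $e(\Gamma)$ edges and $v(\Gamma)$ vertices, a flow is freely determined by its values on the $\beta(\Gamma)=e(\Gamma)-v(\Gamma)+1$ edges outside a spanning tree. This gives a measure $\ud\varphi$ on $K$-valued flows, which does not depend on the tree. Define
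\begin{equation}\label{tdef}
t_\Gamma(f)=\int \prod_{e \in \Gamma} f(\varphi(e))\,\ud\varphi, \qquad t_\pi(\ff)=\prod_{\Gamma \text{ core of } \pi}\ \sum_{j \ge 1}t_\Gamma(f_j).
\end{equation}
Our main result is the following classification.

\begin{thm}\label{main}
(a) For every profile $\ff$ and every $y>0$ there is a unique probability measure $\mu_{y,\ff}$ whose $l$-th moment is $\sum_\pi y^{|\pi|}t_\pi(\ff)$ for all $l$, the sum being over all partitions of $\{1,\ldots,l\}$.

(b) Every sequence of linear codes over $\F(q)$ of dual distance at least $3$ has a subsequence and a profile $\ff$ such that, for every $y$, we have $\mu_T \to \mu_{y,\ff}$ along the subsequence.

(c) For every profile $\ff$ there is a sequence of such codes with $\mu_T \to \mu_{y,\ff}$ for every $y$.
\end{thm}

The zero profile gives $\MP_y$. The indicator of a subgroup of measure 1 gives $\Poi(y)$, the law of the binary simplex codes. Two indicators of subgroups of measure $1/2$ correspond to the direct sum of two binary simplex codes. In that case $2T$ is, up to bounded rank and a change of basis, the signless Laplacian of a sparse random bipartite graph.

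The next theorem reduces every $\mu_{y,\ff}$ to such sparse models. Call $\omega=(\omega_j)$ a \emph{step profile} if $\omega_j=0$ for $j$ larger than some $J$, and for some $m$ all the $\omega_j$ vanish outside $O_{-m}$ and are constant on cosets of $O_m$. Let $\upsilon$ be the measure of $O_m$. Starting from a root $o$, grow a tree of clusters in which every vertex belongs to one cluster of each type $j \le J$, and each cluster contains $\Poi(y/\upsilon)$ new vertices besides its parent. In each cluster of type $j$, give the members independent uniform characters $\xi_u$ of $O_{-m}/O_m$, and form the matrix $(\int \omega_j\xi_u\overline{\xi_{u'}})_{u,u'}$. For $c \ge 0$ let $G$ be the sum of $cI$ and all these matrices, and let $\nu$ be the measure with moments $\E(G^l)_{oo}$. For fixed $\gamma>0$ put
\[\LL(c,\omega)=\int\log(1+\gamma x)\,\nu(\ud x).\]
We shall see that $\LL$ is Lipschitz in $\sum_j\|\omega_j-\omega_j'\|_1$, so it extends to all profiles $\omega$.

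\begin{thm}\label{shannon}
For every profile $\ff$ and all $y,\gamma>0$,
\begin{multline}\label{var}
\int\log(1+\gamma x)\,\mu_{y,\ff}(\ud x)=\inf_g\Big\{y\,\LL(\theta_0e^{-g_0},\omega)+\theta_0(g_0+e^{-g_0}-1)\\
+\sum_{j \ge 1}\int_K\big[f_jg_j+\log(1-f_j+f_je^{-g_j})\big]\Big\}.
\end{multline}
Here $g_0 \ge 0$, the $g_j:K \to [0,\infty)$ are measurable and uniformly bounded, and $\omega_j=f_je^{-g_j}/(1-f_j+f_je^{-g_j})$.
\end{thm}

As a function of $\gamma$, the left side determines $\mu_{y,\ff}$. For the zero profile, (\ref{var}) is a form of the formula of Verd\'u and Shamai \cite{vs}.

We now identify the codes which fail. For a set $I$ of coordinates, let $M(I)$ be the number of distinct restrictions to $I$ of the vectors $\epsilon(c)$. For a sequence of codes put
\[\Theta=\sup_{R>0}\ \limsup_{n \to \infty}\ \max\{|I|/n: M(I) \le Rn\}.\]

\begin{thm}\label{tail}
We have $\mu_T \to \MP_y$ if and only if $\Theta=0$. If $\mu_T \to \mu$ and $\Theta>0$, then
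\[\lim_{x \to \infty}\frac{\log\mu((x,\infty))}{x\log x}=-\frac{1}{\Theta}.\]
In particular $\MP_y$ is the only limit with compact support.
\end{thm}

Thus the only obstruction is that the sampled rows repeat on a positive proportion of the coordinates. For binary codes, the proof shows that $\Theta=0$ exactly when the dual code has $o(n^3)$ words of weight 4. For symmetric codes the answer is more explicit.

\begin{thm}\label{sym}
(a) Suppose that the permutation automorphism group of each code is primitive, as it is for doubly transitive codes and for cyclic codes of prime length. Let $M_0$ be the number of vectors $\epsilon(c)$ up to scalar multiples, and suppose that $n/M_0 \to \alpha$. If $\alpha=0$, then $\mu_T \to \MP_y$. If $\alpha>0$, then $\mu_T$ converges to the free convolution power $\Poi(\alpha y)^{\boxplus 1/\alpha}$.

(b) For cyclic codes, $\mu_T \to \MP_y$ if and only if, for each fixed $d$, we have $M(\{d,2d,\ldots,n\})/n \to \infty$ along the lengths divisible by $d$.
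\end{thm}

Finally, let ${\bf A}$ and ${\bf B}$ be independent matrices based on codes $\C^a$ and $\C^b$ of length $n$, with $p_a$ and $p_b$ rows, where $p_a/n \to y_a$ and $p_b/n \to y_b$. Define $T_a,T_b,\Theta_a,\Theta_b$ accordingly. The Gram matrix of $\frac1n{\bf A}{\bf B}^*$ has the same nonzero eigenvalues as $T_aT_b$, and in this normalization the law of \cite{ba2,xwx} is $\MP_{y_a}\boxtimes\MP_{y_b}$.

\begin{thm}\label{prod}
(a) If $\mu_{T_a} \to \mu$ and $\Theta_b=0$, then $\mu_{T_aT_b} \to \mu\boxtimes\MP_{y_b}$.

(b) We have $\mu_{T_aT_b} \to \MP_{y_a}\boxtimes\MP_{y_b}$ if and only if $\Theta_a=\Theta_b=0$.
\end{thm}

We do not classify the limits of products when both $\Theta_a$ and $\Theta_b$ are positive. Proposition \ref{wild} shows that these include spectra of random operators on every infinite finitely generated residually finite group. We also do not claim rates of convergence, or that $\mu_{y,\ff}$ determines $\ff$.

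Among related results, Yaskov \cite{yas} characterized the Marchenko-Pastur law for isotropic rows by a condition on resolvents. The law in Theorem \ref{sym}(a) is the one suggested by the asymptotic freeness of randomly sampled Fourier and Hadamard matrices \cite{tcsv,af}, where the coordinates are random as well. Profiles are modelled on Szegedy's limits of functions on groups \cite{sze}, Green's regularity lemma \cite{gre} and Lions' concentration-compactness principle \cite{lio}. The choice of weights in the proof of Theorem \ref{shannon} is the coherent potential approximation \cite{sov}, which turns out to be exact here.

Our starting point is the expansion of moments into solution counts in \cite{xx,xwx}. There the dual distance makes most of the counts negligible. In Section \ref{sec-moment} we evaluate all of them, using tree packing and an inverse theorem from additive combinatorics. The theorems above are proved in Sections \ref{sec-main}--\ref{sec-prod}.

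\section{Limit of the $l$-th moment}\label{sec-moment}

The matrix $T$ is a sum of $p$ independent copies of $P=\frac1n\epsilon(c)^*\epsilon(c)$. For a partition $\pi$, let $P_1,\ldots,P_l$ be copies of $P$ which are equal within blocks and independent between blocks. Then
\begin{equation}\label{mom}
\frac1n\E\,\tr\,T^l=\sum_\pi\frac{p(p-1)\cdots(p-|\pi|+1)}{n^{|\pi|}}\,t_\pi(\C), \qquad t_\pi(\C):=n^{|\pi|-1}\E\,\tr(P_1\cdots P_l).
\end{equation}
In this section we prove the following.

\begin{thm}\label{moment}
(a) Every sequence of codes has a subsequence and a profile $\ff$, with $\theta_j \le \Theta$ for all $j \ge 1$, such that $t_\pi(\C) \to t_\pi(\ff)$ for all $\pi$.

(b) For every profile $\ff$ there is a sequence of codes with $t_\pi(\C) \to t_\pi(\ff)$ for all $\pi$.
\end{thm}

\subsection{Setting up the problem}

Let $h_1,\ldots,h_n \in V=\F(q)^k$ be the columns of a generating matrix. They are distinct, and we put $S=\{h_1,\ldots,h_n\}$. Appending zero rows, we may assume $k \ge n$. A row of $\Phi$ is the restriction to $S$ of a uniform character $\chi$ of $V$. Hence $M(I)$ is the order of the subgroup generated by $\{h_i:i \in I\}$, and translating $S$ does not change $T$.

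For a connected directed graph $\Gamma$ and a real function $F$ on $V$, put
\[t_\Gamma(F)=n^{-\beta(\Gamma)}\sum_{\varphi}\prod_{e \in \Gamma}F(\varphi(e)),\]
where $\varphi$ runs over the $V$-valued flows. Expanding the trace and using orthogonality of characters at each block gives $t_\pi(\C)=t_{\Gamma_\pi}(1_S)$. Since a flow is determined by its values outside a spanning tree, $0 \le t_\pi(\C) \le 1$.

Let $\bar\pi$ be the finest noncrossing partition coarser than $\pi$, and let $\lambda(\pi)$ be the number of loops of $\Gamma_\pi$.

\begin{lemma}\label{core}
The cores of $\pi$ are $4$-edge-connected and are obtained after $|\bar\pi|-1$ contractions. With $\Gamma$ running over the cores,
\[t_\pi(\C)=\prod_\Gamma t_\Gamma(1_S), \qquad \sum_\Gamma(v(\Gamma)-1)=|\pi|-|\bar\pi|, \qquad \sum_\Gamma(\beta(\Gamma)-1) \ge l-2|\pi|-\lambda(\pi).\]
\end{lemma}

\pf The graph $\Gamma_\pi$ is a closed walk, so every cut has equally many edges in each direction. The cuts of a contracted graph are the old cuts which avoid the contracted edge. At the end all cuts therefore have size at least 4, and the same holds in each core.

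A flow takes equal values on the two edges of a cut of size two. Contracting one of them thus preserves both $\beta$ and the number of $S$-valued flows. A loop contributes a factor $n$ to this number and 1 to $\beta$, and flows split at cut vertices. This proves the product formula.

Regard the edges as the gaps between $1,\ldots,l$ on a circle. Two gaps form a cut exactly when the two arcs between them are unions of blocks of $\pi$, or equivalently of $\bar\pi$. This says that they lie in one block of the Kreweras complement of $\bar\pi$, which has $l+1-|\bar\pi|$ blocks \cite[Lecture 9]{ns}. All but one edge of each such block is contracted. So there are $|\bar\pi|-1$ contractions, and the second formula follows.

Each contraction creates at most one loop. By the second formula, the number of contractions plus the number of cores is at most $|\pi|-1$. Since $\beta(\Gamma_\pi)=l-|\pi|+1$, the inequality follows. \quad $\square$

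In particular $\pi$ has no cores exactly when it is noncrossing, so the zero profile gives $\MP_y$.

\subsection{Study of $t_\Gamma(F)$}

\begin{lemma}\label{kernel}
Let $\Gamma$ be $4$-edge-connected with $v \ge 2$ vertices, loops being allowed. Attach independent random variables $X_u$ to the vertices, and to each edge $e$ a function $k_e$ of the variables at its ends, with $|k_e| \le 1$. Suppose that $n\E(|k_e|^2 \mid X_u) \le 1$ whenever $u$ is an end of an edge $e$ which is not a loop. Then for each edge $e_0$ which is not a loop,
\[n^{v-1}\,\E\prod_e|k_e| \le 2\left(n\E|k_{e_0}|^4\right)^{1/4}.\]
\end{lemma}

\pf By the theorem of Nash-Williams and Tutte \cite{die}, a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $s$ parts has at least $2(s-1)$ crossing edges. For $s \ge 2$ the graph $\Gamma$ has at least $2s$ crossing edges. So there are edge-disjoint spanning trees $Y_1,Y_2$ which avoid $e_0$. For any spanning tree $Y$, integrating out the leaves one at a time gives $n^{v-1}\E\prod_{e \in Y}|k_e|^2 \le 1$.

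Put $\delta=(n\E|k_{e_0}|^4)^{1/4}$, which we may assume positive. By the Cauchy-Schwarz inequality for $Y_1$ and $Y_2$, the event $|k_{e_0}| \le \delta$ contributes at most $\delta$. On its complement, exchange an edge of $Y_1$ for $e_0$, and integrate out the leaves of the new tree until only $e_0$ remains. The contribution is at most
\[\left(n\E|k_{e_0}|^2\,1_{|k_{e_0}|>\delta}\right)^{1/2} \le \delta. \quad \square\]

Write $\widehat F(\chi)=\sum_sF(s)\chi(s)$, and define a norm by
\[\|F\|^4=n^{-3}\,\E_\chi|\widehat F(\chi)|^4=n^{-3}\sum_{s_1+s_2=s_3+s_4}F(s_1)F(s_2)F(s_3)F(s_4).\]
Parseval's identity gives
\begin{equation}\label{pars}
\|F\|^4 \le n^{-3}\max_\chi|\widehat F(\chi)|^2\sum_sF(s)^2.
\end{equation}

\begin{lemma}\label{count}
Let $\Gamma$ be a core.

(a) If $F$ and $F'$ both satisfy $\sum|F| \le 2n$ and $\sum F^2 \le 4n$, then $|t_\Gamma(F)-t_\Gamma(F')| \le C_\Gamma\|F-F'\|$.

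(b) Let $F_1,\ldots,F_J:V \to [0,1]$ be supported on subgroups $U_j$ of order $O(n)$, with $J$ fixed and $|U_i \cap U_j|=o(n)$ for $i \ne j$. Then $t_\Gamma(\sum_jF_j)=\sum_jt_\Gamma(F_j)+o(1)$.
\end{lemma}

\pf (a) Replace $F$ by $F'$ one edge at a time. Each difference is a sum over flows with a function $F_e \in \{F,F',F-F'\}$ on each edge, one of these being $F-F'$. Attach independent uniform characters to the vertices, and for an edge $e$ from $u$ to $u'$ put $k_e=\widehat{F_e}(\chi_u\overline{\chi_{u'}})/(4n)$. By orthogonality the difference is $4^{e(\Gamma)}n^{v(\Gamma)-1}\E\prod k_e$. By Parseval's identity, Lemma \ref{kernel} applies.

(b) Expand the product, and consider a term in which edges $e$ and $e'$ receive $F_i$ and $F_j$ with $i \ne j$. Since $\Gamma$ is 2-connected, some cycle contains both edges. Choose a spanning tree containing this cycle except for $e$. Fix the flow on the other edges outside the tree, in $O(n^{\beta(\Gamma)-1})$ ways. Then $\varphi(e')$ is $\pm\varphi(e)$ plus a constant. So $\varphi(e)$ lies in $U_i$ and in a coset of $U_j$, which leaves $o(n)$ choices. \quad $\square$

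Every edge of a core lies outside some spanning tree. Hence, for $f,f':K \to [0,1]$ with integrals at most 1,
\begin{equation}\label{cont}
0 \le t_\Gamma(f) \le \|f\|_1^{\beta(\Gamma)}, \qquad |t_\Gamma(f)-t_\Gamma(f')| \le e(\Gamma)\|f-f'\|_1.
\end{equation}

\subsection{Study of the set $S$}

We need the following consequence of two standard theorems.

\begin{lemma}\label{inverse}
For every $\delta>0$ there is $c=c(\delta,r) \in (0,1)$ with the following property. If $S' \subset V$ satisfies $|S'| \le n$ and $\|1_{S'}\|^4 \ge \delta$, then some subgroup $H$ has $|H| \le n/c$ and $|S' \cap H| \ge cn$.
\end{lemma}

\pf The equation $s_1+s_2=s_3+s_4$ has at least $\delta n^3$ solutions in $S'$. By the Balog-Szemer\'edi-Gowers theorem \cite[Section 2.5]{tv}, there is $S'' \subset S'$ with $|S''| \ge n/D$ and $|S''+S''| \le D|S''|$, where $D=D(\delta)$. By Ruzsa's theorem \cite{ruz}, such a subset of an abelian group of exponent $r$ lies in a subgroup of order at most $D^2r^{D^4}|S''|$. \quad $\square$

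Fix a nonprincipal ultrafilter on the sequence of codes. Until the end of the proof of Theorem \ref{moment}(a), limits in $n$ are taken along it. Call a sequence of subgroups $H \subset V$ a \emph{lattice} if $\mathrm{vol}(H):=\lim|H|/n$ is positive and finite. Two lattices are \emph{commensurable} if their intersection is a lattice. This is an equivalence relation, and each class is closed under sums and intersections.

Define the mass of a class as the supremum of $\lim|S \cap H|/n$ over its members. It is at most $\Theta$. Lattices from different classes meet in $o(n)$ elements, so the masses sum to at most 1. List the classes of positive mass, with masses $\theta_1,\theta_2,\ldots$; the list may be finite or empty. In the $j$-th class choose strictly increasing lattices $U_{j,m}$ with $\lim|S \cap U_{j,m}|/n \ge \theta_j-1/m$.

By Parseval's identity, only boundedly many characters $\chi$ of $U_{j,m}$ satisfy $|\widehat{1_{S \cap U_{j,m}}}(\chi)| \ge n/m^4$. Starting from $L_{j,0}=U_{j,1}$, choose a lattice $L_{j,m}$ strictly inside $L_{j,m-1}$ on which all these characters are trivial. Let $F_{j,m}$ be the average of $1_{S \cap U_{j,m}}$ over the cosets of $L_{j,m}$.

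\begin{lemma}\label{reg}
We have $\lim_{m \to \infty}\lim_n\|1_S-\sum_{j \le m}F_{j,m}\|=0$.
\end{lemma}

\pf Averaging keeps the Fourier coefficients at the characters trivial on $L_{j,m}$ and removes the others. So (\ref{pars}) gives $\|1_{S \cap U_{j,m}}-F_{j,m}\| \le m^{-2}$. The overlaps of the $U_{j,m}$ have $o(n)$ elements and are negligible. It remains to treat $S_m=S \setminus \bigcup_{j \le m}U_{j,m}$.

Every lattice $H$ satisfies
\[\lim|S_m \cap H|/n \le \max\Big\{1/m,\ \sup_{j>m}\theta_j\Big\}.\]
Indeed, if $H$ is in the $j$-th class with $j \le m$, compare $H+U_{j,m}$ with $U_{j,m}$. Otherwise use the mass of the class of $H$. The right side tends to zero, so Lemma \ref{inverse} gives $\lim_n\|1_{S_m}\| \to 0$. \quad $\square$

\subsection{Proof of Theorem \ref{moment}}

(a) Fix $j$, and regard $U_{j,m}$ and $L_{j,m}$ as subgroups of the ultraproduct of the groups $V$. The quotients $U_{j,m}/L_{j,m'}$ are finite. Let $K_j$ be the inverse limit of the groups $(\bigcup_iU_{j,i})/L_{j,m}$, with the Haar measure which gives the closure of $L_{j,m}$ measure $\mathrm{vol}(L_{j,m})$.

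The closure of $L_{j,0}$ is open and is a countably infinite product of copies of $\F(r)$. Any linear complement to it is discrete and has countably infinite dimension. Hence $K_j \cong K$. The volumes of any two lattices differ by a power of $r$. After composing the isomorphisms with powers of $\tau$, we may therefore assume that they all give the same Haar measure on $K$.

As $m$ varies, the limiting densities of $S$ in the cosets of $L_{j,m}$ form a martingale on $K$ with values in $[0,1]$. Let $f_j$ be its limit, so that $\int f_j=\theta_j$. If the list of classes is finite, put the remaining $f_j$ equal to zero. The functions $F_{j,m}$ converge to a function $f_{j,m}$ on the finite group $U_{j,m}/L_{j,m}$. Regarded as functions on $K$, these satisfy $f_{j,m} \to f_j$ in $L^1$.

A flow with values in $U_{j,m}/L_{j,m}$ has $|L_{j,m}|^{\beta(\Gamma)}$ lifts, so $\lim_nt_\Gamma(F_{j,m})=t_\Gamma(f_{j,m})$. Both the sum of $\sum_{j \le m}F_{j,m}$ over $V$ and the sum of its square are at most $n+o(n)$. Lemmas \ref{count} and \ref{reg} now give, for each core,
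\[\lim_nt_\Gamma(1_S)=\lim_{m \to \infty}\sum_{j \le m}t_\Gamma(f_{j,m})=\sum_jt_\Gamma(f_j).\]
The last step uses (\ref{cont}) and the domination $t_\Gamma(f_{j,m}) \le \theta_j$. There are countably many cores, so these limits also hold along an ordinary subsequence. Lemma \ref{core} finishes (a).

(b) By (\ref{cont}) and a diagonal argument, we may assume that $\ff$ is a step profile, with parameters $J,m,\upsilon$. Let $d \to \infty$, and put
\[n=\lfloor r^d/\upsilon\rfloor, \qquad U_0=\F(r)^{3d}, \qquad U_j=(O_{-m}/O_m)\times\F(r)^d, \qquad V=\bigoplus_{j=0}^JU_j.\]
The \emph{cells} are $U_0\setminus\{0\}$ and the subsets $\{x\}\times(\F(r)^d\setminus\{0\})$ of the $U_j$ for $j \ge 1$. Let $F$ equal $\theta_0n/|U_0|$ on the first cell, $f_j(x)$ on the others, and zero elsewhere. Put each $s$ into $S$ independently with probability $F(s)$.

Then $|S|/n \to 1$ in probability. In $\E\|1_S-F\|^4$, only quadruples in which every point occurs at least twice contribute, so this expectation is $O(1/n)$. The part of $F$ in $U_0$ has norm $o(1)$. By Lemma \ref{count}, $t_\Gamma(1_S) \to \sum_jt_\Gamma(f_j)$ in probability for every core.

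Choose outcomes along which all these limits hold. Take the code over $\F(q)$ generated by the matrix with columns $(1,s)$, $s \in S$. No two columns are proportional, so its dual distance is at least 3. Its set of columns is a translate of $S$, so $t_\pi(\C) \to t_\pi(\ff)$. This completes the proof of Theorem \ref{moment}. \quad $\square$

\section{Theorems \ref{main} and \ref{shannon}}\label{sec-main}

\subsection{Proof of Theorem \ref{main}}

Along the sequences given by Theorem \ref{moment}, the moments (\ref{mom}) converge to $\sum_\pi y^{|\pi|}t_\pi(\ff)$. These numbers are at most the moments of $\Poi(y)$. Hence they are the moments of a unique probability measure, and $\E\mu_T$ converges to it.

Replacing one row changes the distribution function of $\mu_T$ by at most $2/n$ at each point. McDiarmid's inequality and the Borel-Cantelli lemma then give almost sure convergence. \quad $\square$

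\subsection{Some lemmas}

We keep the notation of the proof of Theorem \ref{moment}(b). Let $\chi_1,\ldots,\chi_p$ be independent uniform characters of $V$. For weights $w:V \to [0,1]$ put
\[z_s=n^{-1/2}(\chi_1(s),\ldots,\chi_p(s))^T, \qquad G_w=\sum_sw_sz_sz_s^*, \qquad \Delta(w)=\det(I+\gamma G_w).\]
If $w_s=0$, then raising this weight to $t$ multiplies $\Delta(w)$ by $1+ta_s$, where
\begin{equation}\label{cav}
a_s=\gamma z_s^*(I+\gamma G_w)^{-1}z_s \in [0,\gamma p/n].
\end{equation}
In particular $\Delta$ is affine in each weight, and
\begin{equation}\label{lip}
|\log\Delta(w)-\log\Delta(w')| \le \frac{\gamma p}{n}\sum_s|w_s-w_s'|.
\end{equation}

\begin{lemma}\label{tree}
Let $\omega$ be a step profile with parameters $J,m,\upsilon$. Let $w$ equal $cn/|U_0|$ on the first cell, $\omega_j(x)$ on the others, and zero elsewhere. Then $p^{-1}\E\log\Delta(w) \to \LL(c,\omega)$.
\end{lemma}

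\pf By (\ref{lip}) we may restore the $O(1)$ points of the $U_j$ which lie outside the cells. Then $U_0$ contributes $cI$ to $G_w$, unless two of the $\chi_i$ agree on $U_0$. This has probability $O(1/n)$.

For $j \ge 1$, the contribution of $U_j$ to the entry $(i,i')$ vanishes unless $\chi_i$ and $\chi_{i'}$ agree on the factor $\F(r)^d$. In that case it is $(1+o(1))\int\omega_j\chi_i\overline{\chi_{i'}}$. So the clusters of type $j$ arise by throwing $p$ balls into $r^d \sim \upsilon n$ boxes, independently for different $j$.

The neighbourhood of any fixed radius of a row converges in law to that of the root in the tree of clusters, and its size has bounded moments of every order. Hence $p^{-1}\E\,\tr\,G_w^l \to \E(G^l)_{oo}$. Counting flows by their values outside a spanning tree bounds this limit by $C^l$ times the number of partitions of $\{1,\ldots,l\}$. So $\nu$ exists and is determined by its moments, and the lemma follows. \quad $\square$

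Increasing $m$ does not change $\nu$, by thinning of the Poisson clusters. So (\ref{lip}) also shows that $\LL$ is $\gamma$-Lipschitz in $|c-c'|+\sum_j\|\omega_j-\omega'_j\|_1$.

\begin{lemma}\label{conc}
Let the weights be independent of each other and of the $\chi_i$, each being constant or $\{0,1\}$-valued, with $\sum\E w_{s'} \le 2n$. Suppose that $w_s=0$. Then $\E|a_s-\E a_s| \to 0$, uniformly in $s$ and in the laws of the weights.
\end{lemma}

\pf First fix the weights, and put $W=\max\{n,\sum w_{s'}\}$ and $X^{(k)}_{ss'}=z_s^*G_w^kz_{s'}$. Expand the latter as a sum of terms $X({\bf i})$ over the row indices ${\bf i}=(i_0,\ldots,i_k)$. Let $v({\bf i})$ be the number of distinct indices, and $v({\bf i},{\bf i}')$ the number in two tuples together. Orthogonality gives one equation at each distinct index, and these equations determine the points of $V$ on the edges of a spanning tree. Therefore
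\[|\E X({\bf i})| \le \frac{W^{k+1-v({\bf i})}}{n^{k+1}}, \qquad |\E X({\bf i})\overline{X({\bf i}')}| \le \frac{W^{2k+1-v({\bf i},{\bf i}')}}{n^{2k+2}},\]
the second bound holding when ${\bf i}$ and ${\bf i}'$ share an index. Terms with no common index are independent. It follows that $\mathrm{Var}\,X^{(k)}_{ss'}=O(1/n)$, with a constant polynomial in $W/n$.

Multiplying all the $\chi_i$ by one character preserves their law and $G_w$. Hence $\E X^{(k)}_{ss'}=0$ for $s' \ne s$, and by the Cauchy-Schwarz inequality
\[\frac{\partial}{\partial w_{s'}}\E X^{(k)}_{ss}=\sum_{i+j=k-1}\E X^{(i)}_{ss'}X^{(j)}_{s's}=O(1/n).\]

Now let the weights be random, and note that $\limsup\E(W/n)^k \le 2^k$. The Efron-Stein inequality shows that the total variance of $X^{(k)}_{ss}$ is still $O(1/n)$. These variables are the moments of the spectral measure of $G_w$ at $z_s$. Their expectations are asymptotically at most $C^{k+1}$ times the number of partitions of a set of size $k+1$. So, whatever $s$ and the laws are, every subsequence has a further subsequence along which this spectral measure converges in probability to a deterministic measure. The bounded variable $a_s$ then converges to a constant. \quad $\square$

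\subsection{Proof of Theorem \ref{shannon}}

First let $\ff$ be a step profile, and let $b=1_S$ for the random set $S$ above. Then $n^{-1}\E\log\Delta(b)$ converges to the left side of (\ref{var}). For a function $g \ge 0$ on the union of the cells define
\[\Psi(g)=\E_\chi\log\E_b\Big[\Delta(b)\exp\Big(-\sum_sg_s(b_s-F(s))\Big)\Big].\]
This is convex in $g$, and $\Psi(g) \ge \E\log\Delta(b)$ by Jensen's inequality. Since $\Delta$ is affine in each weight,
\begin{equation}\label{psi}
\Psi(g)=\E\log\Delta(w)+\sum_s\big[F(s)g_s+\log(1-F(s)+F(s)e^{-g_s})\big], \qquad w_s=\frac{F(s)e^{-g_s}}{1-F(s)+F(s)e^{-g_s}}.
\end{equation}
Suppose that $g$ is constant on each cell. By Lemma \ref{tree} and (\ref{lip}), $\Psi(g)/n$ converges to the expression in braces in (\ref{var}), uniformly for bounded $g$. This bounds the left side of (\ref{var}) by that expression.

For the reverse inequality, replace the random weights $b_s$ by constants, one at a time. When the turn of $s$ comes, compute $a_s$ by (\ref{cav}) from the current weights at the other points. Put $g_s=\log(1+\E a_s)$, and replace $b_s$ by the number $w_s \le F(s)$ of (\ref{psi}). This lowers $\E\log\Delta$ by
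\[F(s)\,\E\log(1+a_s)-\E\log(1+w_sa_s).\]
By our choice, $1+w_s\E a_s=(1-F(s)+F(s)e^{-g_s})^{-1}$. By Lemma \ref{conc}, the decrease therefore equals the $s$-th summand in (\ref{psi}) up to $o(F(s))$, uniformly in $s$. Summing over $s$ gives
\[\E\log\Delta(b)=\Psi(g)+o(n), \qquad 0 \le g \le \log(1+\gamma p/n).\]

The group $\mathrm{GL}_{3d}\times(\mathrm{GL}_d)^J$ acts on $V$, transitively on each cell, and preserves $\Psi$. By convexity, averaging $g$ over each cell does not increase $\Psi$. Hence the left side of (\ref{var}) is attained by a step function $g \le \log(1+\gamma y)$.

Finally, for $g$ below any fixed bound, the expression in braces is Lipschitz in $\sum_j\|f_j-f_j'\|_1$ and in $\sum_j\int f_j|g_j-g_j'|$. The left side of (\ref{var}) is continuous in $\ff$ by (\ref{cont}). Approximating $\ff$ and $g$ by step functions on a common grid extends both inequalities to all profiles. \quad $\square$

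\section{Theorems \ref{tail} and \ref{sym}}

\subsection{Proof of Theorem \ref{tail}}

If $\Theta=0$, then $\|1_S\| \to 0$ by Lemma \ref{inverse}. If $\|1_S\| \to 0$, then $t_\Gamma(1_S) \to 0$ for every core by Lemma \ref{count}, so $\mu_T \to \MP_y$. The tail estimate will show that the last statement implies $\Theta=0$. Hence
\begin{equation}\label{equiv}
\Theta=0 \iff \|1_S\| \to 0 \iff \mu_T \to \MP_y.
\end{equation}
For a binary code with $B_4$ dual words of weight 4, we have $n^3\|1_S\|^4=24B_4+3n^2-2n$.

Now suppose that $\mu_T \to \mu$ and $\Theta>0$. By Theorem \ref{moment}, $\mu=\mu_{y,\ff}$ with $\theta_j \le \Theta$ for $j \ge 1$. By (\ref{cont}) we have $\sum_jt_\Gamma(f_j) \le \Theta^{\beta(\Gamma)-1}$. So Lemma \ref{core} gives $t_\pi(\ff) \le \Theta^{l-2|\pi|-\lambda(\pi)}$. Label the blocks, and choose the labels of $1,\ldots,l$ in turn, with a factor $\Theta$ for each change of label. This gives
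\[\sum_{|\pi|=k}\Theta^{l-\lambda(\pi)} \le \frac{k(1+\Theta k)^l}{k!}.\]
Therefore, for $s>0$,
\[\int e^{sx}\mu(\ud x) \le 1+\sum_{k \ge 1}\frac{k(y/\Theta^2)^k}{k!}e^{s(1+\Theta k)} \le 1+\exp\left(s+2y\Theta^{-2}e^{\Theta s}\right).\]
Markov's inequality with $s=\Theta^{-1}\log x$ yields $\mu((x,\infty)) \le \exp(-\Theta^{-1}x\log x+O(x))$.

For the lower bound fix $0<\delta<\Theta/2$. Along a subsequence there are subgroups $U$ with $|U|/n \to u \in (0,\infty)$ and $|S \cap U| \ge (\Theta-\delta)n$. Let $N_\chi$ be the number of rows whose character restricts to $\chi$ on $U$, and put $x_\chi=n^{-1/2}\overline{\chi}|_{S \cap U}$. The principal submatrix of $T$ on $S \cap U$ is $\sum_\chi N_\chi x_\chi x_\chi^*$.

Fix $k$, let $\mathcal X=\{\chi:N_\chi \ge k\}$, and let $\rho$ be the probability that a $\Poi(y/u)$ variable is at least $k$. One character lies in $\mathcal X$ with probability $\rho+o(1)$, and two distinct characters do with probability $\rho^2+o(1)$. The Gram matrix of $(x_\chi)_{\chi \in \mathcal X}$ is $(|S \cap U|/n)I+Z$, where $Z$ has zero diagonal. By Parseval's identity, $\E\,\tr\,Z^2 \le (\rho^2u^2+o(1))n$.

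At most $\delta^{-2}\tr\,Z^2$ eigenvalues of this Gram matrix lie below $\Theta-2\delta$. By interlacing, for large $k$,
\[\mu([k(\Theta-2\delta),\infty)) \ge \rho u-\rho^2u^2/\delta^2 \ge \rho u/2=\exp(-k\log k+O(k)).\]
Letting $k \to \infty$ and then $\delta \to 0$ completes the proof. \quad $\square$

\subsection{A lemma on transitive codes}

A permutation automorphism of $\C$ preserves the linear relations among the $h_i$. It therefore induces an automorphism of the group $V_0$ generated by $S$.

\begin{lemma}\label{block}
Suppose that $\C$ is transitive, and that a subgroup $H$ satisfies $|H| \le n/c$ and $|S \cap H| \ge cn$, where $0<c<1$. Then there is a partition of the coordinates, invariant under all automorphisms, into $O_c(1)$ sets $I$ with $M(I)=O_c(n)$.
\end{lemma}

\pf Put $\kappa=c^2/8$, and define $\eta$ by $\eta\log(1/(c\kappa))=c/2$. Over the subgroups $W \subset V_0$, maximize
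\[Q(W)=|S \cap W|/n-\eta\log\max\{1,|W|/(\kappa n)\}.\]
Since $Q(H \cap V_0) \ge c/2$, every maximizer has $|S \cap W| \ge cn/2$ and $|W| \le e^{1/\eta}n$.

If two maximizers satisfy $|W \cap W'| \ge \kappa n$, then $Q(W+W')+Q(W \cap W') \ge Q(W)+Q(W')$, so $W+W'$ is a maximizer. Hence the maximizers $W_1,\ldots,W_m$ which are maximal under inclusion meet pairwise in fewer than $\kappa n$ elements. Put $A=\sum_i|S \cap W_i|/n \ge mc/2$. The Cauchy-Schwarz inequality gives $A^2 \le A+m^2\kappa \le A+A^2/2$. So $A \le 2$ and $m \le 4/c$.

The automorphisms permute the $W_i$, and by transitivity the $W_i$ cover $S$. Partition the points of $S$ according to which of the $W_i$ contain them. \quad $\square$

\subsection{Proof of Theorem \ref{sym}}

A partition invariant under the cyclic shift consists of the residue classes modulo a divisor of $n$. So (b) follows from Lemma \ref{block} and Theorem \ref{tail}.

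For a primitive code and large $n$, the partition in Lemma \ref{block} has only one part. So $\Theta>0$ forces $M_0=O(n)$ along a subsequence. This proves (a) for $\alpha=0$.

Let $\alpha>0$. The differences $h_i-h_j$ generate a group $H$ of order $M_0$, and $S'=S-h_1$ lies in $H$. Fix $\delta>0$. By Parseval's identity, boundedly many characters of $H$ satisfy $|\widehat{1_{S'}}(\chi)| \ge \delta n$, and the automorphisms permute them. The cosets of their common kernel give an invariant partition of the coordinates into boundedly many parts. For large $n$ there is only one part, so the kernel is $H$, and only the trivial character has a large coefficient.

By (\ref{pars}), $\|1_{S'}-(n/M_0)1_H\| \to 0$. Lemma \ref{count} gives $t_\Gamma(1_{S'}) \to \alpha^{v(\Gamma)-1}$. By Lemma \ref{core}, the limiting $l$-th moment is
\[\sum_\pi y^{|\pi|}\alpha^{|\pi|-|\bar\pi|}=\sum_{\sigma \text{ noncrossing}}\ \prod_{Z \in \sigma}\alpha^{-1}\kappa_{|Z|}(\alpha y),\]
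where $\kappa_k(x)$ is the sum of $x^{|\pi|}$ over the partitions of $\{1,\ldots,k\}$ with $|\bar\pi|=1$. Taking $\alpha=1$ shows that the $\kappa_k(x)$ are the free cumulants of $\Poi(x)$, as observed by Lehner \cite{leh}. Multiplying all free cumulants by $1/\alpha$ gives the free convolution power. \quad $\square$

\section{Theorem \ref{prod}}\label{sec-prod}

\subsection{Proof of Theorem \ref{prod}}

Colour the odd elements of $\{1,\ldots,2l\}$ with $a$ and the even ones with $b$. As in (\ref{mom}),
\begin{equation}\label{mom2}
\frac1n\E\,\tr(T_aT_b)^l=\sum_\pi y_a^{a(\pi)}y_b^{b(\pi)}t_\pi+o(1), \qquad t_\pi=n^{|\pi|-1}\E\,\tr(P_1\cdots P_{2l}).
\end{equation}
Here $\pi$ has $a(\pi)$ blocks of colour $a$, $b(\pi)$ blocks of colour $b$ and no mixed blocks, and each $P_i$ comes from the code of its colour.

The number $n^{\beta(\Gamma_\pi)}t_\pi$ counts the assignments of coordinates to edges for which the flow equation holds at each vertex, in the code of that vertex. This is the count studied in \cite{xwx}. The coordinates on a spanning tree are determined leaf by leaf by the others, so $0 \le t_\pi \le 1$. The limiting moments are therefore at most $(Cl)^{2l}$, and they determine a law on $[0,\infty)$ by Carleman's criterion. The concentration argument in the proof of Theorem \ref{main} still applies. So $\mu_{T_aT_b}$ converges if and only if the moments (\ref{mom2}) do.

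If a cyclic interval of $m$ positions is a union of $k$ blocks of $\pi$, associate to it the matrix $D=n^k\E\prod_iP_i$, the product being taken along the interval. We record two facts.

First, the entries of $D$ are $n^{k-m}$ times counts of solutions. If the row index or the column index is fixed, the $k$ vertex equations determine $k$ of the other $m$ coordinates. So all row and column sums are at most 1, and $D$ has operator norm at most 1.

Second, $D$ is diagonal if the interval is a union of blocks of $\bar\pi$ each of which has a single colour. Indeed, if copies of $P$ from one code alternate with diagonal matrices, the sum of the vertex equations forces the first and last coordinates to agree. Now use induction on the nesting of the blocks.

(a) We claim that $t_\pi \to 0$ if a block of colour $b$ crosses another block. Call a block of $\bar\pi$ \emph{bad} if it contains at least two blocks of $\pi$, one of them of colour $b$. Choose a bad block $Z=\{i_1<\cdots<i_m\}$ with $i_m-i_1$ minimal, and let $v$ be the number of blocks of $\pi$ in it. Let $D_1,\ldots,D_m$ be the matrices of the intervals following $i_1,\ldots,i_m$, an empty interval giving the identity. By minimality, $D_1,\ldots,D_{m-1}$ are diagonal. Writing $c_j$ for the codeword at $i_j$, with $c_{m+1}=c_1$, we have
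\[t_\pi=n^{v-1}\E\prod_{j=1}^mk_j, \qquad k_j=\frac1n\epsilon(c_j)D_j\epsilon(c_{j+1})^*.\]

By Lemma \ref{core}, the graph of $\pi|_Z$ needs no contraction, so it is 4-edge-connected. Since the $D_j$ have norm at most 1, the $k_j$ satisfy the hypotheses of Lemma \ref{kernel}. A vertex of colour $b$ meets at least four edges which are not loops, and so it meets one with $j<m$. Averaging over that vertex first gives $n\E|k_j|^4 \le \|1_{S^b}\|^4$, where $S^b$ is the set of columns for $\C^b$. This tends to zero by (\ref{equiv}), which proves the claim.

In the remaining terms, the blocks of colour $b$ form a noncrossing partition $\sigma$, and those of colour $a$ refine its Kreweras complement $\mathrm{Kr}(\sigma)$. For diagonal $D$ we have $PDP=(\frac1n\tr\,D)P$, and also $n\E P=I$. Removing innermost blocks of colour $b$ one at a time gives
\begin{equation}\label{fact}
t_\pi=\prod_{Z \in \mathrm{Kr}(\sigma)}t_{\pi|_Z}(\C^a).
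\end{equation}
Hence (\ref{mom2}) converges to $\sum_\sigma y_b^{|\sigma|}\prod_{Z \in \mathrm{Kr}(\sigma)}\int x^{|Z|}\mu(\ud x)$. This is the $l$-th moment of $\mu\boxtimes\MP_{y_b}$ by \cite[Theorem 14.4]{ns}.

(b) Sufficiency follows from (a) and Theorem \ref{tail}. For necessity take $l=4$. The identity (\ref{fact}) holds for arbitrary codes whenever no block of colour $b$ crosses another block. It shows that the noncrossing $\pi$ contribute exactly the fourth moment of $\MP_{y_a}\boxtimes\MP_{y_b}$. All other terms are nonnegative, so they must tend to zero.

The partition with blocks $\{1,5\}$, $\{3,7\}$ and four singletons has $t_\pi=\|1_{S^a}\|^4$. So $\Theta_a=0$ by (\ref{equiv}), and $\Theta_b=0$ by symmetry. This completes the proof of Theorem \ref{prod}. \quad $\square$

\subsection{Products of two structured codes}

Let $q=2$. Let $\Lambda$ be an infinite residually finite group with generators $g_t$ indexed by $t \in \F(2)^m$, repetitions being allowed. On $\ell^2(\F(2)^m\times\Lambda)$, let $D$ be the permutation $(t,x)\mapsto(t,g_tx)$. Let $W_a$ and $W_b$ be diagonal in the basis $\{\xi\otimes\delta_x\}$, where $\xi$ runs over the characters of $\F(2)^m$. Their eigenvalues are all independent, with laws $\Poi(y_a)$ and $\Poi(y_b)$ respectively.

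\begin{prop}\label{wild}
There are two sequences of first-order Reed-Muller codes, differing only in the order of the coordinates, for which $\mu_{T_aT_b}$ converges to the law with moments
\[2^{-m}\sum_t\E\big((W_aD^*W_bD)^l\big)_{(t,1),(t,1)}.\]
\end{prop}

\pf Let $\Lambda'$ run over finite quotients of $\Lambda$ whose kernels decrease to the identity. The group $\Lambda$ acts on $U=\F(2)^{\Lambda'}$ by permuting coordinates. Index the columns by $(t,u) \in \F(2)^m\times U$, and take them to be $(1,t,u)$ for $\C^a$ and $(1,t,g_tu)$ for $\C^b$.

After a Fourier transform in $u$, the matrices $T_a$ and $T_b$ take the forms $W_a$ and $D^*W_bD$, with $U$ in place of $\Lambda$ and multinomial counts in place of the Poisson variables. A nonidentity element of $\Lambda'$ fixes a proportion at most $2^{-|\Lambda'|/2}$ of $U$. So, for each fixed radius, all but a vanishing proportion of the points of $U$ have the same neighbourhood as the identity has in $\Lambda$. The joint moments of finitely many counts converge to those of independent Poisson variables. Hence the moments (\ref{mom2}) converge as stated. \quad $\square$

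\end{document}
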